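# The Parallel Complexity of Primal-Dual Covering under Random Tie-Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual algorithm of Bar-Yehuda and Even for weighted set cover prices the elements one at a time in a given order. We ask whether its exact output can be computed in parallel when the instance is arbitrary and the order is uniformly random. For vertex cover instances of size $n$ with integer weights at most $W$, we give a lattice-linear predicate (LLP) algorithm that does so in $O((\log^2 n+\log W)\log n/\log\log n)$ rounds with high probability. In contrast, computing the output is $\mathsf P$-hard under a random order both for vertex cover with weights written in binary and for set cover of frequency three with weights at most $n$. In these two cases distributed algorithms need $n^{\Omega(1)}$ rounds. On multigraphs with weights at most $n$ they need $\Omega(\log^2 n/\log\log n)$ rounds, so the $O(\log n)$ bound known for unit weights does not extend.

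## 1 Introduction

In *weighted set cover* one seeks a cheapest subfamily of a collection $\mathcal S$ that covers a universe $\mathcal U$. The *frequency* $f$ is the largest number of sets containing one element, and weighted vertex cover has $f=2$. The $f$-approximation of Bar-Yehuda and Even [2] visits the elements in order. It raises the price of each until a set containing it is fully paid for, and it returns the fully paid sets. The order thus determines a price vector $G^*$ and a cover $\mathcal C^*$.

Streit and Garg [14] cast this method as a *lattice-linear predicate* (LLP) computation in order to expose its parallelism. Their algorithm reaches $G^*$ by pricing, in each round, elements that share no set. The number of rounds can be linear, and it is natural to ask whether $G^*$ can be reached much faster.

For unit weights, choosing the order at random suffices. The prices then describe the greedy maximal independent set in the conflict graph of the elements. Blelloch, Fineman, and Shun [4] showed that this set is found in $O(\log^2 n)$ rounds, and Fischer and Noever [6] obtained the tight bound $O(\log n)$. Both analyses use the fact that a vertex with many surviving neighbors is soon removed. With weights this fails, because a heavy set survives many of its elements and its remaining budget depends on all of them.

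We show that random tie-breaking still gives polylogarithmic depth for vertex cover with quasi-polynomial weights. We also show that it fails once the weights may be exponential or the frequency is three.

**Contributions.** Let $n=|\mathcal U|+|\mathcal S|$, let the weights be integers at most $W$, and let the elements be ordered uniformly at random.

- For $f=2$, we give an LLP algorithm that computes $G^*$ from lower and upper bounds on the remaining budgets (Section 3). With high probability it takes $O((\log^2 n+\log W)\log n/\log\log n)$ rounds. A variant is self-stabilizing and tolerates boundedly stale reads (Section 4).
- Computing $\mathcal C^*$ is $\mathsf P$-hard, and takes $n^{\Omega(1)}$ distributed rounds, for simple graphs with binary weights (Section 5.1) and for $f=3$ with $W\le n$ (Section 5.2).
- For multigraphs with $W\le n$, every distributed algorithm for $\mathcal C^*$ needs $\Omega(\log^2 n/\log\log n)$ rounds (Section 5.3). For polynomial weights our upper bound is therefore within a factor $O(\log n)$ of optimal. We do not close this gap.

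**Related work.** The LLP framework is due to Garg [8]. For worst-case orders, the lexicographically first maximal matching is complete for comparator circuits [13], and the lexicographically first blocking flow in a three-layer network is $\mathsf P$-complete [5]. See [9] for further results of this kind. Those reductions choose the order, whereas ours have no control over it. Bakhshan et al. [1] study parallel greedy $b$-matching in hypergraphs, where an accepted hyperedge uses one unit of each capacity.

Finding *some* approximate cover is a different task. Khuller, Vishkin, and Young [11] give a parallel $(f+\varepsilon)$-approximation, and Koufogiannakis and Young [12] find a 2-approximate weighted vertex cover in $O(\log n)$ rounds. We do not improve those bounds. As in [4, 6], our goal is to reproduce the sequential output for an order fixed in advance. That output is independent of the schedule, and an order that ignores the weights gives the monotonicity used in mechanism design [10].

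We borrow three ideas. Making an antitone map monotone by reversing half of the coordinates is standard in the fixpoint theory of stable matchings [7]. Exposing a random order in prefixes of doubling length follows [4]. Lemma 5 refines the peeling of sparse graphs used by Barenboim and Elkin [3].

## 2 Preliminaries

Weights are given by $w:\mathcal S\to\{0,\dots,W\}$ with $W\ge1$. We write $a_+=\max\{a,0\}$, and $\log$ has base two. For a total order $\prec$ on $\mathcal U$, the *greedy prices* are defined recursively by
$$G^*[x]=\min_{Y\ni x}\Big(w(Y)-\sum_{z\in Y,\ z\prec x}G^*[z]\Big).$$
The *greedy cover* $\mathcal C^*$ consists of the *tight* sets, those with $\sum_{x\in Y}G^*[x]=w(Y)$. It is an $f$-approximation [2]. A *random order* is a uniformly random permutation of the elements. We generate it by giving the elements independent, identically distributed, continuous *arrival times*.

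Given prices $G$, say that a set $Y\ni x$ *blocks* $x$ if $\sum_{z\in Y,\,z\preceq x}G[z]=w(Y)$.

**Lemma 1.** *Suppose that $G\ge0$, that $\sum_{x\in Y}G[x]\le w(Y)$ for every $Y$, and that every element is blocked by some set. Then $G=G^*$.*

*Proof.* We have $G[x]\le w(Y)-\sum_{z\in Y,\,z\prec x}G[z]$ for every $Y\ni x$, with equality for a blocking set. So $G$ satisfies the recursion defining $G^*$. □

Our distributed lower bounds hold in the LOCAL model on the element-set incidence graph. Sets know their weights, elements know their positions in the order, and messages are unbounded. Each set must decide its membership in $\mathcal C^*$, correctly with probability at least $2/3$ over the order and the algorithm's coins.

We use the usual indistinguishability argument. Suppose two weightings of one set system agree within distance $r$ of $Y$, while $\Pr[Y\in\mathcal C^*]$ is $1-o(1)$ for one and $o(1)$ for the other. Then $r$ rounds do not suffice, since the output of $Y$ has the same distribution in both instances.

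## 3 Weighted Vertex Cover via Two-Sided Residual Bounds

Let $(V,E)$ be a loopless multigraph, whose vertices are the sets and whose edges are the elements. This captures every instance with $f\le2$, since an element lying in only one set can be given a private second set of weight $W+1$.

The *residual* of a vertex is its weight minus the prices charged to it so far. A vertex is *exhausted* when its residual is zero. Let $H=\{(v,e):v\in e\}$, and let $\rho^*[v,e]$ be the residual of $v$ just before $e$ is processed. Then $G^*[e]=\min\{\rho^*[u,e],\rho^*[v,e]\}$ for $e=uv$.

Processing an edge replaces the residuals $a,b$ of its endpoints by $(a-b)_+$ and $(b-a)_+$. Since $((a-b)_+-c)_+=(a-b-c)_+$ for $c\ge0$, the vector $\rho^*$ is a fixpoint of
$$F(x)[v,e]=\Big(w(v)-\sum_{e'=vu,\ e'\prec e}x[u,e']\Big)_+. \tag{1}$$

The map $F$ is antitone. We therefore take as states the pairs $(\mathit{lo},\mathit{hi})$ of vectors in $\{0,\dots,W\}^H$, where a state moves up when $\mathit{lo}$ increases or $\mathit{hi}$ decreases. The predicate is
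$$B(\mathit{lo},\mathit{hi})\ \equiv\ \mathit{lo}\ge F(\mathit{hi})\ \wedge\ \mathit{hi}\le F(\mathit{lo}).$$

> **Algorithm LLP-ResidualVertexCover**
>
> **Input:** multigraph $(V,E)$; weights $w$; order $\prec$ on $E$
>
> $\mathit{lo},\mathit{hi}$: array$[H]$ of integers, initially $\mathit{lo}:=0$ and $\mathit{hi}:=W$
>
> **forbidden** $(\mathit{lo},i)$: $\mathit{lo}[i]<F(\mathit{hi})[i]$ ⇒ **advance**: $\mathit{lo}[i]:=F(\mathit{hi})[i]$
>
> **forbidden** $(\mathit{hi},i)$: $\mathit{hi}[i]>F(\mathit{lo})[i]$ ⇒ **advance**: $\mathit{hi}[i]:=F(\mathit{lo})[i]$
>
> **return** the prices $G[e]:=\min_{v\in e}\mathit{lo}[v,e]$ and the vertices tight under $G$

Recall that a predicate is *lattice-linear* [8] if every violating state has an efficiently identifiable coordinate that must advance in every satisfying state above it. Here this holds on the whole product lattice, which is defined without reference to $G^*$.

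**Lemma 2.** *The predicate $B$ is lattice-linear, its least satisfying state is $(\rho^*,\rho^*)$, and the algorithm returns $G^*$ and $\mathcal C^*$.*

*Proof.* Moving up in the lattice can only increase $F(\mathit{hi})$. So if $\mathit{lo}[i]<F(\mathit{hi})[i]$, then every satisfying state above the current one raises $\mathit{lo}[i]$ at least to the current $F(\mathit{hi})[i]$. The argument for $\mathit{hi}$ is symmetric. Hence $B$ is lattice-linear, and the algorithm stays below every satisfying state.

The state $(\rho^*,\rho^*)$ satisfies $B$. Since $F(x)[v,e]$ depends only on edges before $e$, induction along $\prec$ shows that every satisfying state has $\mathit{lo}\ge\rho^*\ge\mathit{hi}$. The lattice is finite, so the algorithm stops at $(\rho^*,\rho^*)$. □

When all forbidden coordinates advance together, the successive states are
$$\mathit{lo}^0=0,\quad \mathit{hi}^0=W,\qquad \mathit{lo}^{r+1}=F(\mathit{hi}^r),\quad \mathit{hi}^{r+1}=F(\mathit{lo}^r),$$
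and $\mathit{lo}^r\le\mathit{lo}^{r+1}\le\rho^*\le\mathit{hi}^{r+1}\le\mathit{hi}^r$. Define the *depth* $R$ as the least $r$ with $\mathit{lo}^r=\mathit{hi}^r$. After $r$ rounds the bounds agree on the first $r$ edges, so $R\le|E|$.

*Example 1.* Take a star with $m$ leaves of weight one and a center of weight $m+1$. All edges share the center and all receive positive price, so the algorithm of [14] takes $m$ rounds under every order. Here the bounds are exact at the leaves after one round and at the center after two.

## 4 The Number of Rounds under a Random Order

Give the edges independent exponential arrival times $t_e$ of rate one. We follow all rounds of the algorithm at once as the edges arrive. Section 4.1 shows that an arrival can pass uncertainty between its endpoints but cannot duplicate it. Section 4.2 uses sparsity to limit how often uncertainty is passed on.

Fix a constant $c\ge1$ and assume $n$ is large. Put
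$$L=\lceil\log n\rceil,\qquad J=\lfloor\tfrac12\log L\rfloor,\qquad \lambda=2^{J/L}.$$
Then $2J\le J2^J\le L$. It follows that $1<\lambda\le2$ and $\lambda^2-1\le2J/L$.

### 4.1 Propagation of Uncertainty

For a vertex $v$ and a time $t$, let $I_v^0(t)=[0,W]$. For $r\ge1$, let $I_v^r(t)$ be the real interval
$$\Big[\Big(w(v)-\sum_{e=vu,\ t_e\le t}\mathit{hi}^{r-1}[u,e]\Big)_+,\ \ \Big(w(v)-\sum_{e=vu,\ t_e\le t}\mathit{lo}^{r-1}[u,e]\Big)_+\Big].$$
These intervals are determined by the arrivals up to time $t$. They satisfy $I_v^{r+1}\subseteq I_v^r$, and they all contain the residual of $v$.

Just before $e=uv$ arrives, $I_v^r=[\mathit{lo}^r[v,e],\mathit{hi}^r[v,e]]$. So the arrival of $e$ makes the simultaneous updates
$$I_v^r:=(I_v^r-I_u^{r-1})_+,\qquad I_u^r:=(I_u^r-I_v^{r-1})_+\qquad(r\ge1), \tag{2}$$
where $I-I'=\{a-b:a\in I,\,b\in I'\}$ and $I_+=\{a_+:a\in I\}$.

Let $g_v^r$ be the length of $I_v^r$, and define the *uncertainty* of $v$ by
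$$M_v=\sum_{r\ge1}\lambda^r g_v^r.$$
The terms with $r>|E|$ vanish, and $M_v=0$ at time zero. Once $v$ is exhausted, $M_v$ never increases, because the left endpoints of its intervals stay at zero and right endpoints never increase.

**Lemma 3.** *Let primes denote values just after the arrival of an edge $uv$. Then*
$$M_v'+M_u'\le\lambda(M_v+M_u)+4W, \tag{3}$$
$$M_v'+M_u'/\lambda\le M_v+\lambda M_u+3W. \tag{4}$$

*Proof.* For any interval $I$, the lengths of $I_+$ and $(-I)_+$ add up to the length of $I$. Fix $r\ge1$.

First take $I=I_v^{r-1}-I_u^{r-1}$. By (2) and nesting, the new $I_v^r$ lies in $I_+$ and the new $I_u^r$ lies in $(-I)_+$. Hence
$$(g_v^r)'+(g_u^r)'\le g_v^{r-1}+g_u^{r-1}.$$
Multiplying by $\lambda^r$ and summing gives (3), since $g^0_u=g^0_v=W$.

Next take $I=I_v^r-I_u^{r-1}$. The new $I_v^r$ is $I_+$. The new $I_u^{r+1}$ is $(I_u^{r+1}-I_v^r)_+$, which lies in $(-I)_+$. Hence
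$$(g_v^r)'+(g_u^{r+1})'\le g_v^r+g_u^{r-1}.$$
After multiplying by $\lambda^r$ and summing, the left side is at least $M_v'+M_u'/\lambda-W$ and the right side equals $M_v+\lambda M_u+\lambda W$. This gives (4). □

### 4.2 A Potential on the Surviving Graph

Let $t_0=0$ and $t_j=2^j/n$ for $j\ge1$, and put
$$D_j=\frac{(c+3)\ln n}{t_{j+1}-t_j}.$$
Let $A_j$ be the set of vertices with positive residual at time $t_j$. Call a vertex set *$D$-sparse* if each of its subsets $S$ spans at most $D|S|$ edges, counted with multiplicity. The surviving vertices may have large degrees, but they form a sparse set.

**Lemma 4.** *For each $j$, the set $A_j$ is $D_j$-sparse with probability at least $1-2n^{-c-2}$.*

*Proof.* Since $D_0\ge n$, assume $j\ge1$, so that $t_{j+1}-t_j=t_j$. An edge that has arrived has an exhausted endpoint, so no edge inside $A_j$ has arrived by time $t_j$. For a fixed $S$ spanning more than $D_j|S|$ edges, the probability that none of them has arrived is at most $e^{-D_j|S|t_j}=n^{-(c+3)|S|}$. Now sum over all nonempty $S$. □

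**Lemma 5.** *If $A\subseteq V$ is $D$-sparse, there is a map $\operatorname{rank}:A\to\{0,\dots,L\}$ such that every $v\in A$ has*

*(i) at most $8D$ edges to vertices of $A$ of rank at least $\operatorname{rank}(v)$, and*

*(ii) at most $8\cdot2^JD$ edges to vertices of $A$ of rank at least $\operatorname{rank}(v)-J$.*

*Proof.* Let $S_i=A$ for $i\le0$. For $i\ge0$, let $S_{i+1}$ consist of the vertices of $S_i$ that have more than $8D$ edges into $S_i$ or more than $8\cdot2^JD$ edges into $S_{i-J}$. By sparsity,
$$|S_{i+1}|\le\frac{|S_i|}{4}+\frac{|S_{i-J}|}{4\cdot2^J}.$$
Induction gives $|S_i|\le n2^{-i}$, so $S_{L+1}$ is empty. Let $\operatorname{rank}(v)$ be the largest $i$ with $v\in S_i$. □

Define $\Psi_j=W+\max_{t\le t_j}\sum_vM_v(t)$, so that $\Psi_0=W$.

**Lemma 6.** *There is a constant $C=C(c)$ such that, conditioned on any history up to time $t_j$ for which $A_j$ is $D_j$-sparse, $\mathbb E[\Psi_{j+1}]\le n^C\Psi_j$.*

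*Proof.* Write $A=A_j$ and $D=D_j$, and take the ranks from Lemma 5. Let $\alpha(v)=2^{\operatorname{rank}(v)/L}\in[1,2]$. For $t\in[t_j,t_{j+1}]$ define
$$\Phi(t)=\sum_{v\in A}\alpha(v)M_v(t).$$
The set $A$ and the ranks stay fixed during this period. We bound the increase of $\Phi$ caused by an arrival $uv$ by $8\Psi_j$ plus a nonnegative *charge*. An edge with no endpoint in $A$ has no effect, which leaves three cases.

*Case 1: $u\in A$ and $v\notin A$.* Exchanging $u$ and $v$ in (4) gives $M_u'\le M_u+2M_v+3W$. Since $v$ was exhausted by time $t_j$, we have $M_v+W\le\Psi_j$. The increase is at most $6\Psi_j$, and the charge is zero.

*Case 2: $u,v\in A$ and $\operatorname{rank}(v)\ge\operatorname{rank}(u)+J$.* Here $\alpha(u)\le\alpha(v)/\lambda$, so (4) gives
$$\alpha(v)M_v'+\alpha(u)M_u'\le\alpha(v)(M_v+\lambda M_u+3W).$$
The increase is at most $4\alpha(u)M_u+6W$, and we let the charge be $4\alpha(u)M_u$. This does not involve $M_v$, so the degree of $v$ is irrelevant. By Lemma 5(i), the charges that all edges of this kind would incur at a given time sum to at most $32D\Phi$.

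*Case 3: $u,v\in A$ and $0\le\operatorname{rank}(v)-\operatorname{rank}(u)<J$.* Here $\alpha(u)\le\alpha(v)\le\lambda\alpha(u)$, so (3) gives
$$\alpha(v)M_v'+\alpha(u)M_u'\le\lambda^2\big(\alpha(v)M_v+\alpha(u)M_u\big)+8W.$$
We let the charge be $(\lambda^2-1)(\alpha(v)M_v+\alpha(u)M_u)$. By Lemma 5(ii), the charges of all edges of this kind sum to at most $(2J/L)\cdot8\cdot2^JD\Phi\le16D\Phi$.

Let $Z(t)$ be $10n\Psi_j$ plus the charges incurred during $(t_j,t]$. Since $\Phi(t_j)\le2\Psi_j$ and there are at most $n$ arrivals, $\Phi(t)\le Z(t)$. The process $Z$ is bounded and nondecreasing. Given the past, each remaining edge arrives at rate one, so
$$\mathbb E[Z(t)]\le10n\Psi_j+48D\int_{t_j}^t\mathbb E[Z(y)]\,dy.$$
Grönwall's inequality and the choice of $D$ give $\mathbb E[Z(t_{j+1})]\le10n^{1+48(c+3)}\Psi_j$. Finally, $\Psi_{j+1}\le\Psi_j+Z(t_{j+1})$, because uncertainty outside $A$ does not increase. □

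**Theorem 1.** *Fix $c\ge1$. For every multigraph with integer vertex weights in $\{0,\dots,W\}$, under a random edge order, LLP-ResidualVertexCover computes $G^*$ and $\mathcal C^*$ in*
$$R=O\Big(\frac{\log n}{\log\log n}\,\big(\log^2n+\log W\big)\Big)$$
*rounds with probability at least $1-n^{-c}$.*

*Proof.* Let $Q=O(\log n)$ be least with $t_Q\ge(c+2)\ln n$. All edges arrive by time $t_Q$, except with probability at most $n^{-c-1}$. Let $\mathcal E$ be the event that $A_j$ is $D_j$-sparse for every $j<Q$. By Lemma 4, it fails with probability at most $2Qn^{-c-2}$. Iterating Lemma 6 gives $\mathbb E[\Psi_Q\mathbf 1_{\mathcal E}]\le n^{CQ}W$. By Markov's inequality and a union bound, with probability at least $1-n^{-c}$ all edges arrive by $t_Q$ and
$$\Psi_Q\le n^{CQ+c+1}W.$$

On this event, suppose $\mathit{lo}^r[v,e]\ne\mathit{hi}^r[v,e]$ for some $r\ge1$. Both are integers, so $g_v^r\ge1$ just before $e$ arrives. Hence $\lambda^r\le\Psi_Q$, that is, $r\le(L/J)\log\Psi_Q$. The bound follows. □

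A round consists of prefix sums at every vertex. For polynomial weights, Theorem 1 therefore gives a PRAM algorithm with $O(n\log^3n)$ work and $O(\log^4n)$ depth with high probability. The depth remains polylogarithmic whenever $\log W$ is. In a network, each round sends $O(\log(W+1))$ bits along each edge.

One array is also enough, and it needs no initialization.

**Corollary 1.** *Fix the weights and the order. Start from any $x\in\{0,\dots,W\}^H$ and perform updates $x[i]:=F(x)[i]$ asynchronously. Suppose time is divided into phases such that every coordinate is written in every phase, and every write uses values that were current at some moment of the same or the previous phase. Then $x=\rho^*$ from the end of phase $2R$ onward.*

*Proof.* Suppose $\mathit{lo}^r\le x\le\mathit{hi}^r$ from the end of phase $2r$ onward, as is true for $r=0$. Since $F$ is antitone, every value written in phase $2r+2$ or later obeys the bounds of round $r+1$. Every coordinate is written in phase $2r+2$, so the claim follows by induction. □

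## 5 Hardness under a Random Order

We say the greedy cover is *$\mathsf P$-hard under a random order* on a class of instances if there is an NC reduction of the following kind. It maps a Boolean circuit with given inputs to an instance in the class and a set $Y$. With probability $1-o(1)$ over the order, $Y\in\mathcal C^*$ if and only if the circuit outputs true. A bounded-error randomized NC algorithm for $\mathcal C^*$ under a random order would then give one for every problem in $\mathsf P$.

Sections 5.1 and 5.2 use arrival times uniform in $[0,1]$. Let $s$ be a large power of two that bounds the size of the circuit, and put
$$\delta=s^{-2},\qquad\varepsilon=\delta^4,\qquad N=\varepsilon^{-3},\qquad\tau_k=k\delta\quad(0\le k\le s).$$
Thus $\tau_k\le1/2$ and $N\tau_k$ is an integer.

Each estimate in those sections concerns an average of $N$ independent random functions with values in $[0,1]$. The functions have one or two parameters in $[0,1]$ and are monotone in each, and their mean is 1-Lipschitz in each. Apply Hoeffding's inequality on a grid of mesh $\varepsilon$. The average is then within $O(\varepsilon)$ of its mean for *all* parameter values, except with probability $O(\varepsilon^{-2})e^{-2/\varepsilon}$. We use $s^{O(1)}$ such estimates and assume that they all hold.

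### 5.1 Vertex Cover with Binary Weights

We reduce from the value problem for layered monotone circuits of fan-in two, which is $\mathsf P$-complete [9]. The inputs form layer $0$, the output is in layer $K\le s$, and wires join consecutive layers. Each gate will be represented by a vertex that is exhausted at a predictable time if the gate is true, and never if it is false.

Put $\mu_k=N^{K-k}$ and
$$\varphi_k(t,T)=\int_0^t(\tau_k-y)_+\big(1-\min\{y,T\}\big)\,dy.$$
Direct integration gives
$$\varphi_k(\tau_k,T)=\varphi_k(1,T)=\varphi_k(1,1)+(\tau_k-T)_+^3/6. \tag{5}$$

The graph has the following vertices.

- Each input $a$ has a *hub* $h_a$, of weight $0$ if $a$ is true and $\mu_0N^2$ if it is false.
- Each gate $b$ in layer $k\ge1$ has a hub $h_b$ of weight $\lfloor\mu_kN^2(2\varphi_k(1,1)+\theta_b\delta^3/6)\rfloor$. Here $\theta_b=1/2$ for an OR gate and $\theta_b=3/2$ for an AND gate.
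- Each wire from $a$ to a gate $b$ in layer $k$ has $N$ *connectors* of weight $\mu_kN\tau_k$. Each connector is adjacent to $h_a$, to $h_b$, and to $N$ private leaves of weight $\mu_k$.

The graph is simple and has size $s^{O(1)}$. Its weights have $O(s\log s)$ bits, and it can be built in NC. Let $T_a$ be the time at which $h_a$ is exhausted, with $T_a=0$ if its weight is zero and $T_a=1$ if it is never exhausted.

**Lemma 7.** *The hub of a false gate is never exhausted. A true gate $b$ in layer $k$ has $|T_b-\tau_k|\le\delta/100$.*

*Proof.* Call $\rho^*[u,e]$ the *offer* of $u$ to $v$ on the edge $e=uv$. As in (1), a vertex is exhausted exactly when the offers it has received reach its weight. The connectors on wires leaving a hub in layer $k$ offer it at most
$$2sN\cdot\mu_{k+1}N\le\varepsilon\mu_kN^2$$
in total. This proves the lemma for layer $0$.

Consider a connector on a wire from $a$ to $b$, with $b$ in layer $k$. Let its edges to $h_a$ and $h_b$ arrive at times $x$ and $y$. If $x<\min\{y,T_a\}$, then $h_a$ survives the first of these edges, so the connector is exhausted and offers zero to $h_b$. If $x>\min\{y,T_a\}$, then only its leaves have charged it before time $y$, and it offers $\mu_kN((\tau_k-y)_+\pm O(\varepsilon))$. At most one connector on the wire has $x=T_a$, and it offers at most $\mu_kN$.

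For fixed $t$ and $T$, the mean of $(\tau_k-y)_+\mathbf 1[y\le t,\ x>\min\{y,T\}]$ is $\varphi_k(t,T)$. Our estimates are uniform in $T$, so they apply to the random value $T_a$. Hence, if $a$ and $a'$ feed $b$, the total offer to $h_b$ by time $t$ is
$$\mu_kN^2\big(\varphi_k(t,T_a)+\varphi_k(t,T_{a'})\pm O(\varepsilon)\big). \tag{6}$$

By induction on $k$, the last term of (5) is zero for a false predecessor. For a true predecessor it lies between $0.97\,\delta^3/6$ and $1.04\,\delta^3/6$. Since $\varepsilon=o(\delta^3)$, the quantity (6) exceeds $w(h_b)$ at time $\tau_k$ if $b$ is true. If $b$ is false, it is still below $w(h_b)$ at time $1$.

It remains to exclude early exhaustion. Let $\gamma=\delta/100$. Since $\tau_k\le1/2$, we have $\varphi_k(\tau_k-\gamma,T)\le\varphi_k(1,T)-\gamma^2/4$. As $\delta^3=o(\gamma^2)$, the quantity (6) is below $w(h_b)$ at time $\tau_k-\gamma$. □

**Theorem 2.** *For vertex cover on simple graphs with integer weights written in binary, the greedy cover is $\mathsf P$-hard under a random order. Moreover, there are such graphs with $\log W=n^{\Theta(1)}$ on which computing it takes $\Omega(\log W/\log\log W)$ distributed rounds.*

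*Proof.* By Lemma 7, the output hub is tight exactly when the circuit outputs true. For the second claim, take one input followed by a chain of $s-1$ gates, each fed twice by its predecessor. Flipping the input changes one weight. With probability $1-o(1)$ it also changes the membership of the output hub, which is at distance $\Omega(s)$. Here $\log W=\Theta(s\log s)$ and $n=s^{\Theta(1)}$. □

### 5.2 Set Cover of Frequency Three

An element lying in three sets can duplicate a signal, which removes the need for large weights. We use circuits in which each wire feeds at most one gate and the output wire feeds none. There are two kinds of gate, each touching three distinct wires $u,v,z$.

- An AND gate has inputs $u,v$ and output $z=u\wedge v$.
- A SPLIT gate has input $u$ and outputs $z=u$ and $v=\neg u$.

Two SPLIT gates copy a value, so every Boolean circuit can be put in this form in NC. Number the gates $1,\dots,K$ in topological order, with $K\le s$. Write $\operatorname{val}(a)\in\{0,1\}$ for the value of wire $a$. Let $p_k$ be the value of the output $z$ of gate $k$. For both kinds of gate, $p_k$ is the minimum of the input values.

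Create a set $Y_a$ for each wire $a$. For gate $k$, create $N$ sets of weight $N\tau_k$, called *buffers*. Each buffer contains one *main* element, which also lies in $Y_u$ and $Y_v$. It further contains $N$ *drain* elements, each of which also lies in $Y_z$ and in a private set of weight one. Every element thus lies in three sets.

Put
$$\psi_k(t)=\int_0^t(\tau_k-y)_+\,dy,\qquad B_k=\lfloor N^2\psi_k(\tau_k-\delta/2)\rfloor.$$
Let $w(Y_a)=\operatorname{in}(a)+\operatorname{out}(a)$. Here $\operatorname{out}(a)$ is $B_k$ if $a$ feeds gate $k$ and zero if it feeds no gate, while
$$\operatorname{in}(a)=\begin{cases}\operatorname{val}(a),&\text{if $a$ is a circuit input},\\ N^2\tau_k-B_k,&\text{if $a$ is the output $z$ of gate $k$},\\ B_k+1,&\text{if $a$ is the output $v$ of SPLIT gate $k$}.\end{cases}$$
All weights are at most $N^2+1\le n$, and the instance can be built in NC.

**Lemma 8.** *If a wire $a$ feeds no gate, then $Y_a\in\mathcal C^*$ if and only if $\operatorname{val}(a)=0$.*

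*Proof.* We exhibit the prices and apply Lemma 1. For a main element of gate $k$, let $d$ be the number of earlier drains in its buffer. Call $(N\tau_k-d)_+$ its *capacity*. The capacities of the main elements of gate $k$ that arrive by time $t$ sum to $N^2(\psi_k(t)\pm O(\varepsilon))$.

The value $\psi_k(\tau_k-\delta/2)$ differs by at least $\delta^2/8$ from both $\psi_k(\tau_k-3\delta/4)$ and $\psi_k(\tau_k)$. So the capacities first reach $B_k+p_k$ at a time
$$T_k\in(\tau_k-3\delta/4,\ \tau_k].$$
Price each main element before $T_k$ at its capacity. Price the one at $T_k$ so that the total is exactly $B_k+p_k$, and price the later ones at zero. In a buffer whose main element has price $g$, give price one to the earliest $N\tau_k-g$ drains and price zero to the others.

The earliest $N\tau_k$ drains of each buffer arrive by time $\tau_k+\delta/4$. Therefore every element of gate $k$ with positive price arrives before $T_{k'}$, for every $k'>k$.

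We first check feasibility. Buffers are exactly tight, and private sets are charged at most one. The main elements of gate $k$ have total price $B_k+p_k$, and its drains have total price $N^2\tau_k-B_k-p_k$. So in each of the three cases defining $\operatorname{in}(a)$, the weight of $Y_a$ left over by the gate producing $a$, if any, is $\operatorname{val}(a)+\operatorname{out}(a)$. The final slack of $Y_a$ is thus $\operatorname{val}(a)-p_k\ge0$ if $a$ feeds gate $k$, and $\operatorname{val}(a)$ if it feeds no gate.

We next check that each element of gate $k$ is blocked.

- A drain of price one is blocked by its private set.
- A drain of price zero comes after all priced drains of its buffer. It also comes after the main element if the latter has price $g>0$, because then $d\le N\tau_k-g$. So the buffer blocks it.
- A main element before $T_k$ is priced at its capacity, so its buffer blocks it.
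- For a main element at or after $T_k$, choose an input $a$ of gate $k$ with $\operatorname{val}(a)=p_k$. The set $Y_a$ is tight, and all its elements of positive price arrive by $T_k$. So $Y_a$ blocks it.

By Lemma 1 these prices are $G^*$, and the claim follows from the slack of $Y_a$. □

**Theorem 3.** *For set cover with frequency three and integer weights at most $n$, the greedy cover is $\mathsf P$-hard under a random order, and computing it takes $n^{\Omega(1)}$ distributed rounds in the worst case.*

*Proof.* For hardness, apply Lemma 8 to the output wire of the negated circuit. For the round bound, take a chain of $s$ SPLIT gates joined through their outputs $z$. Flipping the input changes one weight by one. With probability $1-o(1)$ it changes the membership of a set at distance $\Omega(s)$, while $n=s^{O(1)}$. □

### 5.3 Frequency Two with Polynomial Weights

Finally we show that polynomial weights force more than $O(\log n)$ rounds even when $f=2$. The construction uses parallel edges, and arrival times are again exponential of rate one.

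For a large integer $\Lambda$, put
$$\eta=\frac{4\ln\Lambda}{\Lambda},\qquad K=\lfloor\Lambda/\eta\rfloor,\qquad N=\lceil e^{10\Lambda}\rceil,\qquad m=Ne^{-2\Lambda}.$$
Let $q_K=\Lambda$, and for $j<K$ let $q_j=\lceil(1+\eta)q_{j+1}\rceil$. Then $q_j\le(1+2\eta)q_{j+1}$, so $q_1\le\Lambda e^{2\Lambda}$.

Create hubs $h_1,\dots,h_{K+1}$. For each $j\le K$, create a group of $N$ connectors of weight one. Each connector of group $j$ has $q_j$ parallel edges to $h_j$ and $q_j$ parallel edges to $h_{j+1}$. The hubs $h_2,\dots,h_K$ have weight $N$, and
$$w(h_1)\in\{\lceil N/2-2m\rceil,\ \lceil N/2-m\rceil\},\qquad w(h_{K+1})=\lceil N/2+3m/2\rceil.$$
The instance has size $n=e^{\Theta(\Lambda)}$, and all weights are at most $n$.

**Lemma 9.** *With probability $1-o(1)$, the hub $h_{K+1}$ is tight for the smaller choice of $w(h_1)$ and is not tight for the larger.*

*Proof.* For a connector in group $j$, let $x$ and $y$ be the first arrival times of its edges to $h_j$ and to $h_{j+1}$. They are independent exponentials of rate $q_j$. Put $a_j=(\Lambda-1)/q_j$ and $b_j=(\Lambda+1)/q_j$, and note that $b_j<a_{j+1}$.

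Let $X_j(t)$ count the connectors of group $j$ with $x<y$ and $x\le t$. Its mean is $N(1-e^{-2q_jt})/2$. For $j<K$, let $Z_j$ count those with $x>a_j$ and $y>a_{j+1}$. Its mean is at most $Ne^{-(\Lambda-1)(2+\eta)}\le e^3m\Lambda^{-4}$. These counts have variance at most $N$, and $K\le\Lambda^2$. By Chebyshev's inequality, with probability $1-o(1)$ all of the following hold:
$$X_j(a_j)\le N/2-3m,\qquad X_j(b_j)\ge N/2-m/4,\qquad Z_j\le m/(4K). \tag{7}$$

We now assign connectors to hubs. We construct times $T_j\in[a_j,b_j]$ for $j\le K$ such that $p_j=X_j(T_j)$ satisfies
$$w(h_1)\le p_j\le w(h_1)+(j-1)m/(4K). \tag{8}$$
Let $T_1$ be the time at which $X_1$ reaches $w(h_1)$. It lies in $[a_1,b_1]$ by (7).

Given $T_j$, assign to $h_j$ the $p_j$ connectors counted by $X_j(T_j)$. Let $X_j'(t)$ count the other connectors of group $j$ that have $y\le t$. If $j<K$ and $t\ge a_{j+1}$, then an unassigned connector with $y>t$ has $x>T_j$, so it is counted by $Z_j$. Hence
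$$N-p_j-Z_j\le X_j'(t)\le N-p_j.$$
By (7) and (8), the sum $X_j'+X_{j+1}$ is below $N$ at $a_{j+1}$ and above $N$ at $b_{j+1}$. Let $T_{j+1}$ be the time at which it reaches $N$. Assign to $h_{j+1}$ the connectors counted by $X_j'(T_{j+1})$. Then $p_j\le p_{j+1}\le p_j+Z_j$, which maintains (8).

Let $T_{K+1}$ be the time at which $X_K'$ reaches $w(h_{K+1})$, or $\infty$ if it never does. Assign to $h_{K+1}$ the connectors counted by $X_K'(T_{K+1})$. Those counted by $X_K'(T_K)$ have $y<x$, so by (7) they number at most $N/2+m/4$. Hence $T_{K+1}>T_K$.

Give price one to the first edge from each assigned connector to its hub, and price zero to all other edges. These prices are feasible, and $h_j$ is fully paid by time $T_j$ whenever $T_j$ is finite. An edge arriving at or after the priced edge of its connector is blocked by that connector. Two kinds of edges remain in group $j$.

- If the connector is assigned to $h_{j+1}$ and has edges before its priced edge, then these go to $h_j$, and $T_j<x<y$.
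- If the connector is unassigned, then $y>T_{j+1}$ and $x>T_j$.

In both cases each such edge is blocked by its hub. By Lemma 1 the prices are $G^*$.

Thus $h_{K+1}$ is tight if and only if $N-p_K\ge w(h_{K+1})$. By (8), the smaller choice of $w(h_1)$ gives $N-p_K\ge N/2+7m/4-1$, and the larger gives $N-p_K\le N/2+m$. □

**Theorem 4.** *For multigraphs with integer weights at most $n$, computing the greedy cover under a random order takes $\Omega(\log^2n/\log\log n)$ distributed rounds in the worst case.*

*Proof.* The two instances of Lemma 9 differ only at $h_1$. Its distance from $h_{K+1}$ is at least $K=\Theta(\Lambda^2/\log\Lambda)$, and $\Lambda=\Theta(\log n)$. □
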